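# Near-Optimal Brunovsky Transformations Are NP-Hard to Find with Three Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable system with $n$ states has many transformations to Brunovsky form. We study how closely their smallest condition number can be approached in polynomial time from rational data. With two inputs, least squares comes within a factor $3n$. With three, it comes within $4n2^{n/2}$, while the factor $2^{n^{1-\varepsilon}}$ is NP-hard for every $\varepsilon>0$, even for systems close to their own Brunovsky form. With four or more inputs and unrestricted entries, every factor $2^{\mathrm{poly}(n)}$ is NP-hard. The hard systems have non-generic controllability indices. We also give two-input systems on which minimizing $\omega$-condition numbers misses the optimum exponentially.

## 1. Introduction

The Brunovsky form replaces a controllable linear system by independent chains of integrators (Brunovský, 1970). Its sparsity speeds up model predictive control (Yang et al., 2025), provided that the change of coordinates is well conditioned. Yang and Jones (2025) parametrize the state transformation linearly and tune the parameters by local minimization of $\omega$-condition numbers, a smooth substitute for the usual condition number $\kappa$. They propose to use pseudo-convexity of $\kappa$ and $\omega$ to obtain guarantees beyond local minima. This raises the question of how close any efficient method can come to the best-conditioned transformation.

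In this paper, we show that the worst-case answer depends sharply on the number of inputs $m$. The table lists approximation factors for $\kappa$ on rational systems with $n$ states.

| Inputs | Attained in polynomial time | NP-hard |
|---|---|---|
| $m\le2$ | $3n$ | |
| $m=3$ | $4n\,2^{n/2}$ | $2^{n^{1-\varepsilon}}$, for every $\varepsilon>0$ |
| fixed $m\ge4$ | | $2^{n^k}$, for every $k$ |

The three-input lower bound is the main result. It holds for systems within any fixed distance of their Brunovsky form whose staircase subdiagonal blocks have all singular values close to one. The four-input bound uses large entries. Both use three distinct controllability indices, a non-generic situation that also occurs in the experiment of Yang and Jones. Independently of complexity assumptions, we show that the global minimizers of their objective can be exponentially worse conditioned than our least-squares solution.

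*Notation:* Coordinates within a chain are numbered from $0$, and intervals of indices contain integers only. $\|\cdot\|$ is the spectral norm and $\kappa(T)=\|T\|\|T^{-1}\|$. A row vector $(f_0,f_1,\dots)$ is identified with the polynomial $\sum f_cz^c$. For a Laurent polynomial $f$, the norms $|f|_1,|f|_2$ are those of its coefficient vector. By Parseval's identity, $|f|_2$ is also its $L^2$ norm on the unit circle. $[f]$ is the Toeplitz matrix with $(r,c)$ entry $f_{c-r}$, sized according to the block it occupies. Its row $r$ is $z^rf$ with out-of-range exponents deleted, and $\|[f]\|\le|f|_1$.

## 2. Roadmap

0. Section 3 describes all Brunovsky transformations and recalls earlier work on optimal conditioning.
1. Sections 4.1 and 4.2 encode a satisfiability problem in systems with three and four inputs.
2. Section 4.3 gives the least-squares algorithms.
3. Section 5 compares them with $\omega$-minimization on an explicit family.

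## 3. Preliminaries

Consider a controllable system $x^+=Ax+Bu$ with $B\in\mathbb R^{n\times m}$ of rank $m$ and controllability indices $\mu_1\ge\dots\ge\mu_m$. Its Brunovsky form is
$$A_b=\operatorname{blkdiag}(S_i),\qquad B_b=\operatorname{blkdiag}(e_{\mu_i-1}),$$
where $S_i$ is the $\mu_i\times\mu_i$ matrix with ones on the superdiagonal. Let $\mathcal T(A,B)$ be the set of invertible $T$ for which some $F$ and invertible $G$ satisfy
$$T(A+BF)T^{-1}=A_b,\qquad TBG=B_b.\tag{1}$$
We call its elements Brunovsky transformations and set
$$\kappa_*=\inf\{\kappa(T):T\in\mathcal T(A,B)\}.$$
Feedback and input transformations leave $\mathcal T$ unchanged.

Let $\mathcal R_k=\operatorname{Im}[B\ \ AB\ \cdots\ A^{k-1}B]$. A staircase form (Van Dooren, 1979) expresses the system in an orthonormal basis adapted to these spaces. Its subdiagonal blocks represent the maps $\mathcal R_k/\mathcal R_{k-1}\to\mathcal R_{k+1}/\mathcal R_k$ induced by $A$.

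### 3.1 All Brunovsky Transformations

The following description belongs to the classical theory of minimal polynomial bases (Forney, 1975; Münzner and Prätzel-Wolters, 1979). We include its short proof.

**Lemma 1.** (a) An invertible $T$, with rows $t_{i,r}$ grouped by chains, lies in $\mathcal T(A,B)$ if and only if
$$t_{i,r}B=0,\qquad t_{i,r}A=t_{i,r+1}\qquad(0\le r\le\mu_i-2).\tag{2}$$
(b) Fix $T_0\in\mathcal T$. Then $\mathcal T$ consists of the matrices $UT_0$, where $U$ is invertible with blocks $U_{ij}=[u_{ij}]$ and $u_{ij}$ is a polynomial of degree at most $\mu_j-\mu_i$ (zero if $\mu_j<\mu_i$).

**Proof.** Reading (1) row by row gives (2). Conversely, (2) says that $TB=B_bD$ and $TA=A_bT+B_bH$ for some $D$ and $H$. The matrix $D$ is invertible because $B$ has rank $m$. Hence (1) holds, precisely for $G=D^{-1}$ and $F=-D^{-1}H$.

Since feedback equivalences form a group, $TT_0^{-1}$ ranges over $\mathcal T(A_b,B_b)$. For this pair, (2) says that each row in a chain is $z$ times the preceding one, with no overflow in any block. This is (b). ∎

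By (a), the rows $t_{i,0}$ form an output matrix with decoupling indices $\mu_i$ and decoupling matrix $D$. The family of Yang and Jones is therefore all of $\mathcal T$, as their Conjecture 5 asserts.

### 3.2 Chain Scaling

Write $P_i$ for the block rows of $T$ and $Q_i$ for the block columns of $T^{-1}$. A *chain scaling* multiplies $P_i$ by a scalar $\delta_i\ne0$ and divides $Q_i$ by it. It preserves $\mathcal T$, the products $\|P_i\|\|Q_i\|$, and
$$\Phi(T)=\Big(\sum_i\|P_i\|_F^2\|Q_i\|_F^2\Big)^{1/2}.$$
The next estimate is in the tradition of van der Sluis (1969) and Demmel (1983).

**Lemma 2.** We have $\|P_i\|\|Q_i\|\le\kappa(T)$ and $\Phi(T)\le n\kappa(T)$. Some chain scaling by powers of two has condition number at most $2\sqrt m\,\Phi(T)$.

**Proof.** The first two bounds hold because $P_i,Q_i$ are submatrices of rank $\mu_i$. Scale so that $\frac12\le\|P_i\|_F/\|Q_i\|_F\le2$. Then $\|T\|_F^2$ and $\|T^{-1}\|_F^2$ are both at most $2\sum_i\|P_i\|_F\|Q_i\|_F\le2\sqrt m\,\Phi(T)$. ∎

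### 3.3 Earlier Work on Optimal Conditioning

For block diagonalization with prescribed invariant subspaces, Demmel (1983) showed that orthonormal bases are nearly optimal. Gu (1995) proved that finding a well-conditioned block diagonalization is NP-hard when the splitting must also be chosen. This is the closest hardness result known to us. In our problem the target form is unique and has only three or four chains.

Doğan et al. (2025) proved that $\log\kappa$ is geodesically convex under the action of algebraic matrix groups closed under conjugate transposition. The group in Lemma 1(b) is closed under transposition only when all indices are equal. The pseudo-convexity discussed by Jung et al. (2025) holds on the positive definite cone, in which the set $\{T^\top T:T\in\mathcal T\}$ need not be convex.

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). An instance is a list of three-element subsets $\{i,j,k\}$ of $\{1,\dots,d\}$. A solution is a vector $\sigma\in\{0,1\}^d$ with $\sigma_i+\sigma_j+\sigma_k=1$ for every listed triple.

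## 4. Main Results

With three distinct indices, $T$ depends affinely on three polynomials $X,Y,Z$, while $T^{-1}$ contains $XY-Z$. We choose state coordinates in which a bound on $T$ imposes linear conditions on $X,Y,Z$, and a bound on $T^{-1}$ imposes $Z\approx XY$. Spacing the exponents as in Kronecker substitution turns these conditions into a prescribed system of bilinear equations.

### 4.1 Hardness with Three Inputs

**Theorem 3.** Fix $\varepsilon,\eta\in(0,1)$. Consider rational three-input systems such that

1. $B=B_b$ and $\|A-A_b\|\le\eta$, where $(A_b,B_b)$ is the Brunovsky form of $(A,B)$;
2. all singular values of the staircase subdiagonal blocks lie between $1-\eta$ and $1+\eta$.

Given such a system and a rational $t\ge1$, it is NP-hard to distinguish
$$\kappa_*\le t\qquad\text{from}\qquad\kappa_*\ge\max\{2^{n^{1-\varepsilon}}t,\ t^{4/3-\varepsilon}\}.$$

We construct the system in steps (a–d) and then analyze it in two lemmas. Take an instance with $d\ge1$ variables, an integer $N\ge1$ and a fixed rational $0<\gamma\le\eta/8$. Put $\lambda=1+\gamma$ and $s=\lambda^N$. We write $f\lesssim g$ if $f\le n^Cg$ for a constant $C$ depending only on $\gamma$.

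**(a) Bilinear forms.** In the variables $x_0,\dots,x_d,y_0,\dots,y_d$, take the forms
$$x_iy_0-x_0y_i,\qquad(x_i-x_0)y_i,\qquad x_0(y_i+y_j+y_k-y_0),\tag{3}$$
the first two for $1\le i\le d$ and the last for each triple. View each form $\sum M_{ij}x_iy_j$ as a vector $M\in\mathbb R^{(d+1)^2}$. Let $\Pi$ be the orthogonal projector onto the span of these vectors.

**(b) A cascade of three chains.** For $0\le i,j\le d$, set
$$a_i=(12i-2)N,\qquad b_j=(12(d+1)j-1)N,\qquad c_{ij}=a_i+b_j+4N.$$
The numbers $c_{ij}$ are at least $12N$ apart, and the smallest is $N$. The chain lengths are
$$\mu_3=8N,\qquad\mu_2=a_d+9N,\qquad\mu_1=\mu_2+b_d,$$
so $n=(12d^2+36d+21)N$. Define
$$h=\Big(\frac{1-z}2\Big)^N,\qquad X^\circ=\gamma z^{a_0}h,\qquad Y^\circ=\gamma z^{b_0}.$$
Both $X^\circ$ and $Y^\circ$ contain only negative powers of $z$. Let $A_0=A_b+J$, where $J$ has two nonzero columns. Column $0$ of chain 1 has the coefficient $Y^\circ_{-1-r}$ in row $r$ of chain 2. Column $0$ of chain 2 has the coefficient $X^\circ_{-1-r}$ in row $r$ of chain 3.

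**(c) Slowly varying weights.** Put
$$\mathcal N_1=\bigcup_j[b_j-2N,\ b_j+\mu_2),\qquad\mathcal N_2=\bigcup_i[a_i,\ a_i+9N),$$
$$w_1(c)=\lambda^{-3\min\{N,\operatorname{dist}(c,\mathcal N_1)\}},\qquad w_2(c)=\lambda^{-2\min\{N,\operatorname{dist}(c,\mathcal N_2)\}}.$$
For $|\tau|\le N$, the sets $\mathcal C_\tau=\{c_{ij}+\tau:0\le i,j\le d\}$ are disjoint subsets of $\mathcal N_1\cap[0,\mu_1-2]$. Define $\mu_i\times\mu_i$ matrices $W_i$ as follows.

- $W_1$ equals $\operatorname{diag}(w_1)$, except that on the coordinates $\mathcal C_\tau$ it acts as
$$V_\tau=I-\Pi+\lambda^{2(|\tau|-N)}\Pi.$$
- $W_2=\operatorname{diag}(w_2)$.
- $W_3$ has rows $1,z,\dots,z^K,z^K\psi,\dots,z^K\psi^N$, where $K=7N-1$ and
$$\psi=\alpha z+\beta,\qquad\alpha=\frac{\lambda^3+\lambda}2,\qquad\beta=\frac{\lambda^3-\lambda}2.$$

**(d) The system.** With $W=\operatorname{blkdiag}(W_1,W_2,W_3)$, let
$$A=(I-B_bB_b^\top)WA_0W^{-1},\qquad B=B_b.\tag{4}$$
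These matrices are rational and can be computed in time polynomial in $d$ and $N$.

We first list all Brunovsky transformations of (4). Call a triple of Laurent polynomials $(X,Y,Z)$ *admissible* if $X-X^\circ$, $Y-Y^\circ$ and $Z-XY^\circ$ are polynomials of degrees at most $\mu_2-\mu_3$, $\mu_1-\mu_2$ and $\mu_1-\mu_3$, respectively. Put
$$L(X,Y,Z)=\begin{bmatrix}I&0&0\\ [Y]&I&0\\ [Z]&[X]&I\end{bmatrix}.$$

**Lemma 4.** System (4) has indices $\mu_1,\mu_2,\mu_3$ and satisfies conditions 1 and 2 of Theorem 3. Its Brunovsky transformations are exactly the chain scalings of $L(X,Y,Z)W^{-1}$ with $(X,Y,Z)$ admissible.

**Proof.** The verification is given in Appendix A. ∎

For $T=LW^{-1}$ and $E=[X][Y]-[Z]$, the block rows and columns are
$$\begin{aligned}
P_1&=(W_1^{-1},\,0,\,0),&Q_1&=\operatorname{col}(W_1,\,-W_2[Y],\,W_3E),\\
P_2&=([Y]W_1^{-1},\,W_2^{-1},\,0),&Q_2&=\operatorname{col}(0,\,W_2,\,-W_3[X]),\\
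P_3&=([Z]W_1^{-1},\,[X]W_2^{-1},\,W_3^{-1}),&Q_3&=\operatorname{col}(0,\,0,\,W_3).
\end{aligned}\tag{5}$$
For $r\ge3N$, row $r$ of $[X]$ is $z^rX$ and row $r$ of $E$ is $z^r(XY-Z)$, with no terms deleted.

We also need bounds on the weights. For $z=e^{\mathrm i\theta}$ and $v=\cos^2(\theta/2)$,
$$|\psi(z)|^2=\lambda^2\big(1+(\lambda^4-1)v\big),\qquad|h(z)|^2=(1-v)^N.$$
Since $\lambda^4\le2$, on the unit circle we have
$$s\le|\psi^N|\le s^3,\qquad|\psi^jh|\le s\quad(0\le j\le N).\tag{6}$$
The trailing block of $W_3$ has rows $\psi^j$, and $\psi(1)^N=s^3$. Its inverse has rows $((z-\beta)/\alpha)^j$, which have $|\cdot|_1\le1$ because $1+\beta<\alpha$. Together with the definitions of $W_1$ and $W_2$, this gives
$$\begin{gathered}\|W_1\|,\|W_2\|\le1,\qquad\|W_1^{-1}\|=s^3,\qquad\|W_2^{-1}\|=s^2,\\ s^3\lesssim\|W_3\|\lesssim s^3,\qquad\|W_3^{-1}\|\lesssim1.\end{gathered}\tag{7}$$

Finally, split an admissible $X$ and $Y$ as
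$$X=\sum_{i=0}^dz^{a_i}x_i+X',\qquad Y=\sum_{j=0}^dz^{b_j}y_j+Y'.\tag{8}$$
Here $z^{a_i}x_i$ collects the terms of $X$ with exponents in $(a_i-N,a_i+2N)$, and $z^{b_j}y_j$ those of $Y$ with exponents in $(b_j-3N,b_j+N)$. Admissibility gives $x_0=\gamma h$ and $y_0=\gamma$. The numbers $\zeta_j=y_j(-1)/\gamma$ depend continuously on $T\in\mathcal T$.

**Lemma 5.** There is an integer $C=C(\gamma)$ with the following properties.

(a) Every solution $\sigma$ yields some $T_\sigma\in\mathcal T$ with $\kappa(T_\sigma)\le n^Cs^3$ and $\zeta_j=\sigma_j$.

(b) If $T\in\mathcal T$ and $\kappa(T)\le n^{-C}s^4$, then some solution $\sigma$ satisfies $|\zeta_j-\sigma_j|\le6/25$ for $1\le j\le d$.

**Proof.** (a) Put $\sigma_0=1$ and
$$X=\gamma h\sum_i\sigma_iz^{a_i},\qquad Y=\gamma\sum_j\sigma_jz^{b_j},\qquad Z=XY.\tag{9}$$
This triple is admissible, because $\mu_2-\mu_3=a_d+N$, $\mu_1-\mu_2=b_d$ and $a_0+b_1\ge0$. Since $|h|_1=1$, all three have $|\cdot|_1\lesssim1$.

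The nonzero columns of $[X]$ lie in $\mathcal N_2$, and those of $[Y]$ and $[Z]$ lie in $\mathcal N_1$. Hence $[X]W_2^{-1}=[X]$ and $\|[Y]W_1^{-1}\|\lesssim s^2$. By the spacing of the $c_{ij}$, the entry of $[Z]$ in row $r$ and column $c_{ij}+\tau$ is
$$\gamma^2h_{4N+\tau-r}\,\sigma_i\sigma_j.$$
All forms (3) vanish at $x=y=\sigma$, so $\Pi$ annihilates the vector $(\sigma_i\sigma_j)$. Thus $[Z]W_1^{-1}=[Z]$, and
$$\|P_1\|=s^3,\qquad\|P_2\|\lesssim s^2,\qquad\|P_3\|\lesssim1.$$

The rows $r\ge3N$ of $E$ vanish, so $W_3E=E$. Row $K+j$ of $W_3[X]$ is $z^K\psi^jX$, whose norm is $\lesssim s$ by (6). Therefore
$$\|Q_1\|\lesssim1,\qquad\|Q_2\|\lesssim s,\qquad\|Q_3\|\lesssim s^3.$$
Scaling the chains by $(1,s,s^3)$ gives $T_\sigma$ with $\|T_\sigma\|\lesssim s^3$ and $\|T_\sigma^{-1}\|\lesssim1$.

(b) Suppose $\kappa(T)\le\rho s^3$ with $\rho\le s$. By Lemmas 2 and 4, the blocks (5) of the underlying admissible triple satisfy $\|P_i\|\|Q_i\|\le\rho s^3$. Then (7) gives $\|Q_1\|\le\rho$ and $\|P_3\|\lesssim\rho$. The last row of $W_3$ and (6) give
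$$\|Q_1\|\ge s|XY-Z|_2,\qquad\|Q_2\|\ge s|X|_2.\tag{10}$$
Also, row $N$ of $W_2[Y]$ is $z^NY$. Combining these facts,
$$\begin{gathered}\|[X]W_2^{-1}\|+\|[Z]W_1^{-1}\|+|Y|_2+s|XY-Z|_2\lesssim\rho,\\ |X|_2\,\|[Y]W_1^{-1}\|\le\rho s^2.\end{gathered}\tag{11}$$

*The remainders are small.* The exponents of $X'$ lie in the intervals $[a_i+2N,a_{i+1}-N]$ with $i<d$. Each corresponding coefficient occurs in a column of $[X]$ with index in $[a_i+10N-1,a_{i+1}-N]$, where $w_2=s^{-2}$.

Likewise, the exponents of $Y'$ lie in the intervals $[b_j+N,b_{j+1}-3N]$ with $j<d$. Each corresponding coefficient occurs in a column of $[Y]$ with index in $[b_j+\mu_2+N-1,b_{j+1}-3N]$, where $w_1=s^{-3}$. This interval is nonempty because $b_{j+1}-b_j=\mu_2+5N$. So (11) gives
$$|X'|_2\lesssim\rho/s^2,\qquad|X|_2|Y'|_2\lesssim\rho/s.$$
Put $\hat Z=\sum_{i,j}z^{a_i+b_j}x_iy_j$. Then
$$Z-\hat Z=(Z-XY)+X'Y+(X-X')Y'.$$
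Each factor has at most $n$ terms, and $|X-X'|_2\le|X|_2$. Hence
$$|Z-\hat Z|_2\lesssim\rho/s+\rho^2/s^2\lesssim\rho/s.\tag{12}$$

*The forms nearly vanish.* Let $M$ be one of the forms (3), and let $v_M=\sum M_{ij}e_{c_{ij}}$. Since $W_1^{-1}v_M=s^2v_M$, (11) gives $\|[Z]v_M\|\lesssim\rho/s^2$. By (12), $\|[\hat Z]v_M\|\lesssim\rho/s$.

Each product $x_iy_j$ has exponents in $(-4N,3N)$. By the spacing of the $c_{ij}$, entry $r$ of $[\hat Z]v_M$ is the coefficient of $z^{4N-r}$ in $\sum M_{ij}x_iy_j$. The rows $0\le r<8N$ display all its coefficients, so
$$\Big|\sum M_{ij}x_iy_j\Big|_2\lesssim\rho/s.$$

*Rounding.* Evaluate at $z=-1$ and put $\xi_i=x_i(-1)/\gamma$. Since $h(-1)=1$, we have $\xi_0=\zeta_0=1$. For $\rho=n^{-C}s$ with $C$ large enough,
$$|\xi_i-\zeta_i|,\quad|(\xi_i-1)\zeta_i|,\quad|\zeta_i+\zeta_j+\zeta_k-1|\ \le\ 1/25$$
for all variables and triples. The middle bound gives $|\zeta_i|\le1/5$ or $|\xi_i-1|\le1/5$. Thus $\zeta_i$ is within $6/25$ of some $\sigma_i\in\{0,1\}$. For each triple, the integer $\sigma_i+\sigma_j+\sigma_k-1$ has absolute value at most $19/25$, so it is zero. ∎

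**Proof of Theorem 3.** Fix an integer $\ell$ with $\ell/(\ell+2)>1-\varepsilon$. Take $N=d^\ell$ and $t=n^Cs^3$. By Lemma 4, system (4) belongs to the stated class. By Lemma 5, $\kappa_*\le t$ if the instance has a solution, and $\kappa_*\ge n^{-C}s^4$ otherwise.

Since $n\le69d^{\ell+2}$, the number $\log s=N\log\lambda$ is at least a positive constant times $n^{\ell/(\ell+2)}$. For large $d$, therefore, $n^{-C}s^4$ exceeds both $2^{n^{1-\varepsilon}}t$ and $t^{4/3-\varepsilon}$. Adding unused variables makes $d$ large enough. ∎

The theorem and its construction have three further consequences.

1. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a rational $T\in\mathcal T$ with $\kappa(T)\le2^{n^{1-\varepsilon}}\kappa_*$ on this class. Indeed, $\|T\|_F\|T^{-1}\|_F$ estimates $\kappa(T)$ within a factor $n$, and Theorem 3 applies with $\varepsilon/2$.
2. If the columns of $B$ may be rescaled, the same gap holds for the product $\kappa(T)\kappa(G)$ reported by Yang and Jones. Let variable $d$ be unused and take $\sigma_d=0$. Then $LB_b=B_b$, so $T_\sigma B=B_bD_0$ for a diagonal $D_0$ independent of $\sigma$. Replacing $B$ by $BD_0^{-1}$ preserves $\mathcal T$ and gives $G=I$ for $T_\sigma$.
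3. The obstruction to pseudo-convexity of $\kappa$ is unconditional. With no triples, all $2^d$ matrices $T_\sigma$ satisfy $\kappa\le n^Cs^3$, and the segments between them lie in $\mathcal T$. By Lemma 5(b) and continuity of $\zeta$, every path in $\mathcal T$ joining two of them reaches $\kappa>n^{-C}s^4$. No continuous reparametrization removes these barriers.

### 4.2 Hardness with Four or More Inputs

Above, the long polynomials $\psi^N$ and $h$ make $W_3$ much larger than $W_3[X]$. A fourth chain achieves this by exact cancellation, so $s$ can grow while $n$ stays fixed.

**Theorem 6.** Fix integers $m\ge4$ and $k\ge1$. Given a rational controllable system with $m$ independent inputs and a rational $t\ge1$, it is NP-hard to distinguish $\kappa_*\le t$ from $\kappa_*\ge2^{n^k}t$.

**Proof.** Let $m=4$. Use steps (a–d) with $N=\gamma=1$, $h=1$, and $\lambda=s$ an arbitrary integer at least $2$. Make two changes.

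First, add a fourth chain of length $8$. Couple it to chain 2 in the same way as chain 3, with $zX^\circ$ in place of $X^\circ$. Then $L$ gains a block row $([\bar Z],[\bar X],0,I)$, where $(\bar X,Y,\bar Z)$ is admissible with respect to $zX^\circ$.

Second, treat chains 3 and 4, with coordinates $p_r$ and $q_r$, as a single third block. Let $W_3$ replace $p_3$ by $sp_3$ and $q_3$ by $s^3(q_3-p_4)$, and keep the other coordinates. The bounds (7) hold with constants independent of $s$.

The first part of Appendix A applies to chain 4 exactly as to chain 3. By Lemma 1(b), the Brunovsky transformations are
$$T=\operatorname{blkdiag}(\delta_1I,\ \delta_2I,\ \Gamma\otimes I_8)\,LW^{-1},\qquad\Gamma\in GL_2(\mathbb R).$$
Let $P_i,Q_i$ be the three blocks of $LW^{-1}$ and its inverse.

Given a solution, use (9) together with $\bar X=zX$ and $\bar Z=zZ$. The latter pair is (9) with $h=z$. The bounds on $P_1,P_2,P_3,Q_1,Q_3$ in Lemma 5(a) require of $h$ only that $\deg h\le N$ and $|h|_1\le1$, so they persist. In $Q_2$, the row of weight $s^3$ vanishes because $z^3\bar X-z^4X=0$. Thus $\|Q_2\|\lesssim s$ and $\kappa_*\lesssim s^3$.

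Conversely, suppose $\kappa(T)\le\rho s^3$ with $\rho\le s$. The row of weight $s^3$ in $W_3(\Gamma^{-1}\otimes I_8)$ has norm $s^3\|\Gamma^{-1}\|_F$. Hence
$$\rho s^3\ge s^3\|\Gamma^{-1}\|\,\|(\Gamma\otimes I_8)P_3\|\ge s^3\|P_3\|.$$
The bounds $\|P_i\|\|Q_i\|\le\rho s^3$ for $i=1,2$ hold as before, and the row $sp_3$ gives (10). So (11) holds for $(X,Y,Z)$. The rest of the proof of Lemma 5(b) does not involve $W_3$ and applies unchanged.

The two cases are therefore $\kappa_*\le n^Cs^3$ and $\kappa_*\ge n^{-C}s^4$, with an absolute constant $C$ and $n=O(d^2)$. Choose $s=n^{2C}2^{(n+m)^k}$, which has polynomially many bits.

For $m>4$, append $m-4$ decoupled chains of length one. By Lemma 1(b), every transformation of the larger system is block triangular, with some $T$ of the smaller system as a diagonal block. Its condition number is at least $\kappa(T)$, with equality for $\operatorname{blkdiag}(T,\|T\|I)$. Thus $\kappa_*$ is unchanged. ∎

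### 4.3 Least-Squares Upper Bounds

Unless $\mathrm P=\mathrm{NP}$, the next theorem shows that Theorem 3 needs three inputs, that its exponent $1-\varepsilon$ cannot be raised to $1$, and that Theorem 6 needs four inputs.

**Theorem 7.** For a rational controllable system with $m$ independent inputs, one can compute in polynomial time a rational $T\in\mathcal T$ with
$$\kappa(T)\le3n\,\kappa_*\quad\text{if }m\le2,\qquad\kappa(T)\le4n\,2^{\mu_2}\kappa_*\le4n\,2^{n/2}\kappa_*\quad\text{if }m=3.$$

**Proof.** Compute some $T_0\in\mathcal T$ in exact arithmetic, for instance by the method of Luenberger (1967). For $m=1$ it is unique up to a scalar.

Let $\mathcal T_1$ consist of the matrices $UT_0\in\mathcal T$ with $U$ unit lower triangular. In Lemma 1(b), the $u_{ij}$ within a group of equal indices form a constant invertible matrix. Factoring each such matrix as orthogonal times lower triangular shows that every element of $\mathcal T$ is an orthogonal matrix times a chain scaling of an element of $\mathcal T_1$. Lemma 2 then gives
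$$\inf_{\mathcal T_1}\Phi\le n\kappa_*.\tag{13}$$

For fixed $T\in\mathcal T_1$, consider the updates
$$P_i\leftarrow P_i+[u_i]P_1\quad(i\ge2),\qquad Q_1\leftarrow Q_1-\sum_{i\ge2}Q_i[u_i],\tag{14}$$
with $\deg u_i\le\mu_1-\mu_i$. They leave $P_1$ and $Q_2,\dots,Q_m$ unchanged. Minimizing $\Phi^2$ over them is therefore a rational linear least-squares problem. For $m=2$ they exhaust $\mathcal T_1$, so scaling the minimizer by Lemma 2 gives $\kappa\le2\sqrt2\,n\kappa_*$.

For $m=3$, the block $Q_3$ is constant on $\mathcal T_1$, and $Q_2$ is an affine function of $u_{32}$ alone. First choose $\hat u_{32}$ to minimize $\|Q_2\|_F$. Then minimize $\Phi$ over (14), which covers all elements of $\mathcal T_1$ with $u_{32}=\hat u_{32}$.

To bound the loss from the first step, take any $T\in\mathcal T_1$ and put $g=\hat u_{32}-u_{32}$. Define $T'$ by
$$P_3'=P_3+[g]P_2,\qquad Q_2'=Q_2-Q_3[g],$$
with the other blocks unchanged. It is a candidate in the second step. Orthogonality of the least-squares residual gives
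$$\|Q_2\|_F^2=\|Q_2'\|_F^2+\|Q_3[g]\|_F^2.\tag{15}$$

The Mahler measure $\mathsf M$ is multiplicative and satisfies $2^{-\deg f}|f|_1\le\mathsf M(f)\le|f|_2$ (see Mahler, 1960). Hence $|f|_2|g|_1\le2^{\mu_2-1}|fg|_2$ for every row $f$ of $Q_3$. Summing squares and using (15),
$$|g|_1\|Q_3\|_F\le2^{\mu_2-1}\|Q_2\|_F.$$
It follows that
$$\|P_3'\|_F\|Q_3\|_F\le\|P_3\|_F\|Q_3\|_F+2^{\mu_2-1}\|P_2\|_F\|Q_2\|_F.$$
Since also $\|Q_2'\|_F\le\|Q_2\|_F$, we get $\Phi(T')\le2^{\mu_2}\Phi(T)$. By (13) and Lemma 2, the scaled output has $\kappa\le2\sqrt3\,n2^{\mu_2}\kappa_*$. Finally, $\mu_2\le n/2$. ∎

## 5. Comparison on an Explicit Family

Let $\omega$ be the ratio of the arithmetic to the geometric mean of the singular values. Yang and Jones minimize the logarithm of
$$\Omega(T)=\omega(T)\,\omega(D),\qquad TB=B_bD,\quad G=D^{-1}.$$
Their staircase and deadbeat preprocessing does not change the singular values of $T$ or $D$. Our hardness results concern $\kappa$ and say nothing about the complexity of minimizing $\Omega$. However, even its global minimum can be a poor choice, already with two inputs.

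**Theorem 8.** For $N\ge15$ and $s=2^N$, there is a two-input system with $n=8N+4$, $B=B_b$, and entries of $A$ in $\{0,-1,\frac14,\frac12,1,2\}$, such that:

(a) some $T\in\mathcal T$ has $\kappa(T)\le3s^3$ and $\kappa(T)\kappa(G)\le3s^6$;

(b) every $T\in\mathcal T$ with $\Omega(T)\le2\inf\Omega$ has $\kappa(T)\ge s^5/2$ and $\kappa(T)\kappa(G)\ge s^7/2$.

**Proof.** Take $\mu_1=6N+3$ and $\mu_2=2N+1$. Let $W=\operatorname{blkdiag}(W_1,W_2)$ be diagonal, with entries
$$w_1(c)=\begin{cases}2^{c-N},&c\le N,\\1,&N\le c\le2N,\\2^{-\min\{c-2N,\,3N\}},&c\ge2N,\end{cases}\qquad w_2(r)=4^{\max\{r-N,\,0\}}.$$
Let $R\in\mathbb R^{\mu_2\times\mu_1}$ have ones at $(r,r)$ for $r<N$ and zeros elsewhere. Put
$$L_0=\begin{bmatrix}I&0\\R&I\end{bmatrix},\qquad A=WL_0^{-1}A_bL_0W^{-1}.$$
The matrix $S_2R-RS_1$ has the single nonzero entry $-1$, at $(N-1,N)$. So $A$ has the stated entries.

By Lemma 1, up to an irrelevant scalar, all transformations are
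$$T=\begin{bmatrix}W_1^{-1}&0\\\delta(R+[u])W_1^{-1}&\delta W_2^{-1}\end{bmatrix},\qquad D=\begin{bmatrix}s^3&0\\\delta s^3u_{4N+2}&\delta s^{-2}\end{bmatrix},$$
with $\delta\ne0$ and $\deg u\le4N+2$. The choice $u=0$, $\delta=s^2$ gives $\|T\|\le\sqrt3s^3$, $\|T^{-1}\|\le\sqrt3$ and $\kappa(G)=s^3$. This proves (a).

For (b), write $|\delta|\pi$ for the norm of the second block row of $T$. Then $\pi\ge\max\{1,s|1+u_0|\}$. With $\Delta=|\det W|^{-1/n}$, we have $|\det T|^{1/n}=|\delta|^{1/4}\Delta$. Moreover,
$$\|T\|\ge\max\{s^3,|\delta|\pi\}\ge(s|\delta|\pi)^{3/4},\qquad\omega(D)\ge\tfrac12s^{5/2}|\delta|^{-1/2}.$$
Since $\omega(T)\ge\|T\|/(n|\det T|^{1/n})$,
$$\Omega(T)\ge\frac{s^{13/4}\pi^{3/4}}{2n\Delta}.$$
The choice $u=-1$, $\delta=s^3$ has $\|T\|\le2s^3$ and $\omega(D)\le s$, so $\inf\Omega\le2s^{13/4}/\Delta$.

Every $T$ in (b) therefore has $\pi\le(8n)^{4/3}\le s/2$, which forces $|u_0|\ge1/2$. The lower left block of $T^{-1}$ has the entry $-s^2u_0$ at $(2N,2N)$, so $\|T^{-1}\|\ge s^2/2$. Both claims now follow from $\|T\|\ge\max\{s^3,|\delta|\}$ and $\kappa(G)=\kappa(D)\ge s^5/|\delta|$. ∎

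On this family, the single least-squares solve of Theorem 7 gives $\kappa(T)\le9ns^3$. It improves on every global minimizer of $\Omega$ by a factor of at least $2^{n/4}/(36n)$.

## 6. Conclusion

The best-conditioned Brunovsky transformation can be approximated within a linear factor for two inputs. Unless $\mathrm P=\mathrm{NP}$, the worst-case factor for three inputs lies between $2^{n^{1-\varepsilon}}$ and $4n2^{n/2}$, and for four or more inputs no factor $2^{\mathrm{poly}(n)}$ is attainable. A nearly ideal staircase form does not remove the three-input obstruction, so polynomial-factor guarantees require other assumptions, for example on the pattern of indices. The lower bounds are asymptotic and use non-generic systems, and they are consistent with good performance of local optimization on small examples. We leave open the smallest exponent $p$ for which $\kappa(T)\le\mathrm{poly}(n)\,\kappa_*^p$ is attainable in polynomial time with three inputs. Theorem 3 gives $p\ge4/3$ unless $\mathrm P=\mathrm{NP}$.

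## Appendix A. Proof of Lemma 4

*The transformations.* Put $L_0=L(X^\circ,Y^\circ,X^\circ Y^\circ)$, and let $f_+$ denote the polynomial part of $f$. Row $r$ of $L_0$ in chains 1, 2 and 3 is, respectively,
$$(z^r,0,0),\qquad\big((z^rY^\circ)_+,\,z^r,\,0\big),\qquad\big((z^rX^\circ Y^\circ)_+,\,(z^rX^\circ)_+,\,z^r\big).$$
Each of these annihilates $B_b$ unless it is the last row of its chain. For any row $(f,g,q)$ that annihilates $B_b$,
$$(f,g,q)A_0=\big(zf+(gY^\circ)_{-1},\ zg+(qX^\circ)_{-1},\ zq\big).$$
The identities $(zf)_+=zf_++f_{-1}$ and $(g_+Y^\circ)_{-1}=(gY^\circ)_{-1}$ now give (2). By the proof of Lemma 1(a), $L_0$ brings $(A_0,B_b)$ to $(A_b,B_b)$. In particular, the indices are as stated.

The last column of each $W_i$ is a multiple of the last unit vector. Hence (4) differs from $(WA_0W^{-1},WB_b)$ by feedback and input scaling, and $L_0W^{-1}\in\mathcal T(A,B)$. As the indices are distinct, each $U$ in Lemma 1(b) is a chain scaling of a unit lower triangular one. For the latter, $UL_0=L(X,Y,Z)$ with
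$$X=X^\circ+u_{32},\qquad Y=Y^\circ+u_{21},\qquad Z=XY^\circ+u_{31}.$$
These are exactly the admissible triples.

*Distance to the Brunovsky form.* For $i=1,2$,
$$W_iS_iW_i^{-1}=\Lambda_iS_i,\qquad W_i^{-1}S_iW_i=\Lambda_i^{-1}S_i.\tag{A.1}$$
Here $\Lambda_1$ acts as $V_\tau V_{\tau+1}^{-1}$ on $\mathcal C_\tau$ for $-N\le\tau<N$. On every other coordinate $c<\mu_i-1$, the matrix $\Lambda_i$ acts as $w_i(c)/w_i(c+1)$, and on the last coordinate as $1$. The two descriptions fit together because $V_{\pm N}=I$. Each $\Lambda_i$ is symmetric with eigenvalues between $\lambda^{-3}$ and $\lambda^3$, so $\|W_iS_iW_i^{-1}-S_i\|\le\lambda^3-1$.

The rows $\phi_r$ of $W_3$ satisfy $z\phi_r=\phi_{r+1}$ for $r<K$, and $z\phi_r=(\phi_{r+1}-\beta\phi_r)/\alpha$ for $K\le r<\mu_3-1$. With its last row set to zero, $W_3S_3W_3^{-1}$ therefore differs from $S_3$ in norm by at most $1-1/\alpha+\beta/\alpha\le\lambda^3-1$.

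The matrix $W$ acts as the identity on all coordinates that $J$ involves, so $WJW^{-1}=J$. The two nonzero columns of $J$ have disjoint supports and norms at most $\gamma$. Altogether,
$$\|A-A_b\|\le\lambda^3-1+\gamma\le\eta.$$

*The staircase blocks.* For $(A_b,B_b)$, the space $\mathcal R_k^b$ is spanned by the last $\min\{k,\mu_i\}$ coordinates of each chain $i$. The off-diagonal blocks of $L_0$ send coordinate $c$ to coordinates $r>c$ of a shorter chain, so $L_0$ preserves $\mathcal R_k^b$. Thus $\mathcal R_k=W\mathcal R_k^b$ for system (4).

Since $W$ is block diagonal, the classes of $W_ie_c$ with $c=\mu_i-k\ge0$ form an orthogonal basis of $\mathcal R_k/\mathcal R_{k-1}$. Their norms are
$$\nu_i(c)=\min_{x\in\mathcal E_c}\|W_ix\|,\qquad\mathcal E_c=e_c+\operatorname{span}\{e_{c'}:c'>c\}.$$
Neither the feedback nor $J$ contributes to the induced map, because $J\mathcal R_k^b\subset\mathcal R_k^b$. That map sends the class of $W_ie_c$ to the class of $W_ie_{c-1}$, or to zero if $c=0$. It is surjective, and its singular values are the ratios $\nu_i(c-1)/\nu_i(c)$ with $c\ge1$.

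For $i=1,2$, we have $S_i\mathcal E_c\subset\mathcal E_{c-1}$ and $S_i^\top\mathcal E_{c-1}\subset\mathcal E_c$. By (A.1) and the symmetry of $W_i$, both $W_iS_iW_i^{-1}$ and $W_iS_i^\top W_i^{-1}$ have norm at most $\lambda^3$. So the ratios lie between $\lambda^{-3}$ and $\lambda^3$. For $i=3$, the matrix $W_3$ is lower triangular and $\nu_3(c)$ is its diagonal entry, so each ratio is $1$ or $1/\alpha$. All these values lie between $1-\eta$ and $1+\eta$. ∎
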